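# A Polynomial-Time Approximation Scheme for Capacity-Maximizing Input Symbol Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter of limited complexity may use only $k$ input symbols of a discrete memoryless channel (DMC), and should choose them to maximize capacity. This objective is not submodular. We prove that greedy selection nevertheless attains at least a fraction $1-2/\ln k$ of the best $k$-symbol capacity on every DMC, and on every finite classical–quantum channel. For DMCs given by a rational transition matrix, we give a deterministic polynomial-time algorithm with ratio $1-(\gamma+o(1))/\ln k$ as $k\to\infty$. Here $\gamma=\mathbb E[N\ln N]\approx0.5734$, where $N$ is Poisson with mean one. No smaller constant is possible unless $\mathrm P=\mathrm{NP}$. As a consequence, a fraction $1-\varepsilon$ of the optimum can be attained for every $k$ in time $n^{\exp((\gamma+o(1))/\varepsilon)}$ as $\varepsilon\to0$, where $n$ is the input size. Under the randomized Gap Exponential Time Hypothesis, the constant $\gamma$ in this running time is also optimal.

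## I. Introduction

We consider the choice of $k$ input symbols of a DMC so that the restricted channel has the largest possible capacity. Small input alphabets simplify modulation, decoding and channel estimation. Since the number of candidate subsets grows exponentially, the basic question is how much of the optimum an efficient method can guarantee.

Mezghani et al. [2] replaced capacity by more tractable criteria, such as the cut-off rate. Numerical methods for the capacity criterion were developed in [3], [4]. Egger et al. [1] bounded the capacity loss of a given subset and proposed a clustering heuristic. They also showed that capacity is not submodular in the set of inputs, so the usual analysis of greedy selection does not apply, and they left open whether an approximate substitute exists. Submodularity does hold for certain antenna selection problems [5]. It also holds for the success probability of a one-shot code, where $1-1/e$ is the best polynomial-time ratio unless $\mathrm P=\mathrm{NP}$ [6].

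Other work compares a small alphabet with the full one. An inequality of Bristiel and Caputo [7] implies that a random $k$-subset of an alphabet $\mathcal X$ retains, on average, at least a fraction $\ln k/\ln|\mathcal X|$ of the uniform-input mutual information. Support sizes of nearly optimal inputs to the amplitude-constrained Gaussian channel are studied in [8]. None of these results gives a constant approximation ratio for selection on general DMCs.

In this work, we show that the worst-case ratio of greedy selection tends to one as $k$ grows, uniformly over all channels. Assuming $\mathrm P\ne\mathrm{NP}$, we then determine the fastest convergence that a polynomial-time algorithm can have on DMCs, including the leading constant. This yields an approximation scheme. All guarantees are relative to the optimum, so they keep their strength on very noisy channels, where a guarantee of losing at most a fixed number of bits is empty.

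Informally, the greedy analysis is a Frank–Wolfe argument [9] in which curvature is measured at the unknown optimal output distribution. Li and Barron [10] used a related $\chi^2$ quantity for greedy mixture approximation under bounded likelihood ratios. In our problem, a known comparison of the $\chi^2$- and KL-divergences [11], [12] bounds the curvature by about $k/\ln k$ times the optimum, with no assumption on the channel.

The sharper algorithm uses the convex rounding method of Dughmi, Roughgarden and Yan [13], in the form given in [14]. The new ingredient is a surrogate for mutual information that permits convex rounding and has small *relative* error. The converse adapts Feige's reduction [15], following [16]. Poisson constants of a similar kind appear in [16], [17].

## II. Problem Formulation

*Notation.* Logarithms are natural. A DMC $W$ has finite alphabets $\mathcal X,\mathcal Y$ and rows $W_x$. An input distribution $P$ has output distribution $PW$ and mutual information $I(P)$. The point mass at $x$ is $\mathbf 1_x$, and $D$ is the KL-divergence. We write $\varphi(a)=a\log a$ and, for a nonnegative random variable $A$,
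$$\operatorname{Ent}(A)=\mathbb E\varphi(A)-\varphi(\mathbb EA).$$
For a Poisson variable $N_\lambda$ with mean $\lambda>0$, let
$$g(\lambda)=\frac{\operatorname{Ent}(N_\lambda)}{\lambda}=\mathbb E\log(1+N_\lambda)-\log\lambda,\qquad \gamma=g(1)\approx0.5734. \tag{1}$$

Let $W_{\mathcal R}$ be the restriction of $W$ to $\mathcal R\subseteq\mathcal X$. For $2\le k\le|\mathcal X|$, the quantity of interest is
$$C_k=\max_{|\mathcal R|\le k}C(W_{\mathcal R})=\max_{|\operatorname{supp}P|\le k}I(P)\le\log k .$$
We denote a maximizing distribution by $P^\star$. An algorithm has *ratio* $a(k)$ if it always returns at most $k$ symbols whose capacity is at least $a(k)C_k$. In statements about running time, $W$ is given explicitly with rational entries, and $n$ is its size in bits.

In a *finite classical–quantum channel*, each $W_x$ is a finite-dimensional density matrix and $I(P)$ is the Holevo information. The same definitions apply.

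We address two questions. *What does greedy selection guarantee without submodularity? What is the best ratio attainable in polynomial time?*

Two elementary facts will be used repeatedly. First, $I$ is concave and nonnegative, so a coordinatewise inequality $P\ge aP'$ implies $I(P)\ge aI(P')$. For an integer $M>k$, round the entries of $(1-k/M)P^\star$ up to multiples of $1/M$, and put the remaining mass on a support point. This gives a distribution $P'$ with
$$|\operatorname{supp}P'|\le k,\qquad MP'\in\mathbb Z^{\mathcal X},\qquad I(P')\ge(1-k/M)\,C_k. \tag{2}$$

Second, for a DMC, fix any symbol $x_0$ and put $q_y=W_{x_0}(y)$. With $\delta(0,0)=0$, define
$$\delta(a,b)=\frac{(a-b)^2}{\max\{a,b\}},\qquad \Delta=\max_x\sum_y\delta(W_x(y),q_y).$$
Pinsker's inequality, applied to the posterior of a uniform input on $\{x,x_0\}$, gives
$$C_k\ge\max_x\sum_y\frac{(W_x(y)-q_y)^2}{4(W_x(y)+q_y)}\ge\frac{\Delta}{8}. \tag{3}$$
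If $\Delta=0$, all rows coincide and $C_k=0$. Otherwise $C_k\ge2^{-\mathrm{poly}(n)}$, so polynomially many bits of precision suffice for small relative error. From now on we assume $C_k>0$.

## III. Theoretical Guarantees on the Approximation Ratio

### A. Greedy Selection

*Greedy selection* starts with any one symbol and repeatedly adds a symbol that maximizes the resulting capacity. Let $P_m$ achieve the capacity of its first $m$ symbols. Then
$$I(P_{m+1})\ge\max_{x\in\mathcal X,\ \alpha\in[0,1]}I\big((1-\alpha)P_m+\alpha\mathbf 1_x\big). \tag{4}$$
Our analysis uses only (4). It therefore also covers the cheaper method that takes $P_{m+1}$ to be the maximizing mixture in (4). That method needs only one-dimensional searches and never computes a capacity. Define
$$\Gamma_k=\frac{(k-1)^2}{k\log k-k+1}\sim\frac{k}{\log k}.$$

**Theorem 1.** *On every DMC and every finite classical–quantum channel, a sequence satisfying (4) obeys*
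$$I(P_m)\ge\frac{m-1}{m+2\Gamma_k}\,C_k\qquad(m\ge1,\ k\ge2).$$
*In particular, greedy selection has ratio at least $\max\{1/8,\ 1-2/\log k\}$.*

The following inequality takes the place of submodularity.

**Lemma 1.** *On the same channels, let $P$ be any input distribution with $r=1-I(P)/C_k>0$. Then*
$$\max_{x,\alpha}I\big((1-\alpha)P+\alpha\mathbf 1_x\big)-I(P)\ge\frac{r^2}{2(\Gamma_k+r)}\,C_k .$$

*Sketch of the Proof.* The gain from adding $x$ is an integral of divergences from $W_x$ to the changing output distribution. We bound each divergence below by its tangent at $P^\star W$. The part that depends on the current output has nonnegative average under $P^\star$. What remains is controlled by $\chi^2$-divergences whose average is at most $\Gamma_kC_k$. Appendices A and B give the full proofs of the lemma and the theorem.

The order $1/\log k$ is exact for greedy selection with arbitrary tie-breaking. Take outputs $(\omega_0,\dots,\omega_k)\in\{1,\dots,k\}^{k+1}$. Take $k$ rows uniform on the sets $\{\omega_0=a\}$, and $k$ rows uniform on the sets $\{\omega_j=1\}$, $j\ge1$. The first family gives $C_k=\log k$. While only rows of the second family have been chosen, all remaining rows tie. Greedy selection may thus return the second family. By symmetry, its capacity is $\log k-\operatorname{Ent}(\mathrm{Bin}(k,1/k))=\log k-\gamma+o(1)$.

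### B. The Best Ratio in Polynomial Time

On DMCs, a different algorithm replaces the constant $2$ by $\gamma$.

**Theorem 2.** *There is a deterministic algorithm for DMCs that runs in time polynomial in $n$ and has ratio*
$$1-\frac{\gamma}{\log k}-O\!\left(\frac{\log\log k}{\log^2k}\right)\qquad(k\to\infty).$$
*The implied constant is absolute.*

For the converse, we recall the randomized Gap Exponential Time Hypothesis (Gap-ETH). It asserts that, for some $c_0>0$, no randomized algorithm running in time $O(2^{c_0v})$ distinguishes satisfiable 3-CNF formulas on $v$ variables from those in which every assignment violates at least a fraction $c_0$ of the clauses.

**Theorem 3.** *Let $0<c<\gamma$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm for DMCs has ratio $1-c/\log k$ for all sufficiently large $k$. Under Gap-ETH, this ratio is impossible even in time $F(k)\,n^{o(k)}$, for any function $F$.*

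Large values of $k$ thus admit good ratios, while small values admit exhaustive search. Combining the two gives an approximation scheme.

**Corollary 1.** *For DMCs, the ratio $1-\varepsilon$ is attainable for all $k$ in deterministic time*
$$n^{\exp((\gamma+o(1))/\varepsilon)},$$
*where $o(1)$ depends only on $\varepsilon$ and vanishes as $\varepsilon\to0$. Under Gap-ETH, no such scheme runs in time $F(\varepsilon)\,n^{\exp(c/\varepsilon)}$ with $0<c<\gamma$, for any $F$. For finite classical–quantum channels, the upper bound holds with $2$ in place of $\gamma$.*

Theorem 2 is proved in the next section. Theorem 3 and Corollary 1 are proved in Appendices F and G.

## IV. Input Symbol Selection by Convex Rounding

The algorithm draws $k-1$ weighted symbols independently and optimizes the distribution from which they are drawn. For this to be a convex program, we make every nonlinear term of the objective a negative multiple of an exponential of the weights.

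The main obstacle is normalization. The drawn weights do not sum exactly to one, and a direct estimate of the resulting error may exceed the entire capacity. We therefore measure all rows relative to the row of $x_0$, which also receives any unused weight. By (3), the errors then scale with $C_k$.

Set
$$\theta=\frac1{\lceil\log^2k\rceil},\qquad M=\frac k\theta,\qquad \beta=\frac1{\theta k},\qquad \rho=\frac{\gamma+3\theta}{\log(\theta^2k)-1}.$$
We assume that $k$ exceeds an absolute constant, so that $\theta\le1/4$, $\beta\le\theta^2$ and $\rho+2\theta\le1$.

For each output $y$, put $S_y=1/(\theta q_y)$ if $q_y>0$, and $S_y=|\mathcal Y|/(\theta\Delta)$ otherwise. Let $\mathcal S_y$ consist of the numbers $S_y(1-\theta)^j$, $j=0,1,\dots$, up to and including the first that is at most $\theta$. Define
$$f_y(a)=\theta\sum_{s\in\mathcal S_y}\frac{e^{-sa}}{s}\quad(a\in\mathbb R),\qquad 
\tilde I(P)=\sum_y\Big[\sum_xP(x)f_y(W_x(y))-f_y\big((PW)(y)\big)\Big].$$

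**Lemma 2.** *Each $\varphi-f_y$ is convex on $[0,\infty)$, and $f_y''(0)\le S_y$. For every input distribution $P$,*
$$(1-2\theta)I(P)-2\theta\Delta\le\tilde I(P)\le I(P).$$

For a weight vector $w\in\mathbb R_+^{\mathcal X}$ with sum $|w|$, let
$$U_y(w)=q_y+\sum_xw_x\big(W_x(y)-q_y\big),$$
$$G(w)=\sum_y\Big[(1-|w|)f_y(q_y)+\sum_xw_xf_y(W_x(y))-f_y(U_y(w))\Big],$$
$$\Psi_\Lambda(w)=G(w)-\Lambda\theta\, e^{(|w|-1)/\theta}.$$
We associate with $w$ the input distribution $P_w=w+(1-|w|)\mathbf 1_{x_0}$ if $|w|\le1$, and $P_w=w/|w|$ otherwise. If $w$ has at most $k-1$ nonzero entries and $\Lambda\ge C_k$, then $P_w$ uses at most $k$ symbols and
$$I(P_w)\ge\Psi_\Lambda(w). \tag{5}$$
Indeed, for $|w|\le1$ we have $G(w)=\tilde I(P_w)\le I(P_w)$. For $|w|>1$, concavity of $G$ and $G(0)=0$ give
$$G(w)\le|w|\,\tilde I(P_w)\le I(P_w)+(|w|-1)C_k,$$
and $|w|-1\le\theta e^{(|w|-1)/\theta}$.

The weighted symbols, or *atoms*, form the set
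$$\mathcal Z=\{(j/M)\mathbf 1_x:\ x\in\mathcal X,\ j=0,1,\dots,\theta^{-2}\}.$$
Each has weight at most $\beta$. For a distribution $\mu$ on $\mathcal Z$, let
$$\Phi_\Lambda(\mu)=\mathbb E\,\Psi_\Lambda(\zeta_1+\dots+\zeta_{k-1}),$$
where the $\zeta_i$ are independent with law $\mu$.

> **Algorithm 1: Selection by convex rounding**
>
> **Require:** a DMC $W$ and a number $k$ of symbols.
>
> 1. Fix $x_0$ and compute $\Delta$.
> 2. For $\Lambda=\Delta/8,\Delta/4,\dots$, up to the first value that is at least $\log k$:
>    - Maximize $\Phi_\Lambda(\mu)$ over $\mu$.
>    - Fix $\zeta_1,\dots,\zeta_{k-1}$ in turn, each time maximizing the conditional expectation of $\Psi_\Lambda$.
>    - Record $P_w$ for $w=\sum_i\zeta_i$.
> 3. **Output** the support of the recorded distribution with the largest mutual information.

The loss from sampling is bounded by part (ii) of the next lemma. It is a Poisson version of the soft-covering estimate used in channel resolvability [19], with $g(\lambda)$ in place of the larger quantity $\log(1+1/\lambda)$.

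**Lemma 3.**

*(i) The function $g$ is nonincreasing, and $g(\lambda)\le1/\lambda$. For $\lambda\le1$, also $g(\lambda)\le\gamma-\log\lambda$.*

*(ii) Let $A=b+\sum_ia_iN_i$ be a finite sum, where $b\ge0$, $a_i>0$, and the $N_i$ are independent Poisson variables of mean $z>0$. Then*
$$\operatorname{Ent}(A)\le z\sum_ia_i\,g(\mathbb EA/a_i).$$

*(iii) The function $\psi=e^{-g}$, extended by $\psi(0)=0$, is nondecreasing and concave.*

**Lemma 4.** *If $0\le\Lambda\le2C_k$, some $\mu$ satisfies $\Phi_\Lambda(\mu)\ge(1-\rho-47\theta)C_k$.*

*Sketch of the Proof.* Split a nearly optimal input into atoms and sample those atoms. By Lemma 3, an atom causes an appreciable loss at an output only if its likelihood ratio there is at least $\theta^2k$. At such an output it contributes about $\log k$ nats per unit of probability and loses at most about $\gamma$. Appendices C–E prove Lemmas 2–4 in full.

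*Proof of Theorem 2.* The function $\Psi_\Lambda$ is an affine function minus polynomially many terms $c\,e^{v\cdot w}$. Here $0\le c\le2\log k$, and $v\cdot\zeta\le\beta/\theta\le1$ for every atom $\zeta$. The expectation of such a term is
$$c\Big(\sum_{\zeta\in\mathcal Z}\mu(\zeta)e^{v\cdot\zeta}\Big)^{k-1},$$
which is convex in $\mu$. Hence $\Phi_\Lambda$ is concave, and it can be evaluated to accuracy $2^{-b}$ in time polynomial in $n$ and $b$. The ellipsoid method [20] maximizes it over the simplex to that accuracy in polynomial time. The conditional expectations have the same explicit form, and fixing a best atom never decreases them. We choose the precision so that the total error, including that of Step 3, is at most $\theta\Delta\le8\theta C_k$.

There are polynomially many values of $\Lambda$, and by (3) one lies in $[C_k,2C_k]$. For that value, Lemma 4 and (5) show that the output has capacity at least $(1-\rho-55\theta)C_k$. Finally,
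$$\rho+55\theta=\frac{\gamma}{\log k}+O\!\left(\frac{\log\log k}{\log^2k}\right).\qquad\blacksquare$$

## V. Conclusion

Greedy input selection is asymptotically optimal although capacity is not submodular, and the selection problem has a polynomial-time approximation scheme. For DMCs, one Poisson constant governs both the best polynomial-time ratio, assuming $\mathrm P\ne\mathrm{NP}$, and the exponent of the best scheme, assuming Gap-ETH. The guarantee of Algorithm 1 is asymptotic and has large lower-order terms, whereas Theorem 1 is explicit for every $k$. We have not determined the exact constant for greedy selection, which lies between $\gamma$ and $2$, or the best constant for classical–quantum channels.

## Appendix

### A. Proof of Lemma 1

We first treat DMCs. Write $C=C_k$, $p_x=P^\star(x)$, $Q^\star=P^\star W$ and $Q=PW$. Throughout, $x$ ranges over the support of $P^\star$. Since $P^\star$ achieves the capacity of its support, $D(W_x\|Q^\star)=C$ [21, Thm. 4.5.1]. Put
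$$\langle A,B\rangle=\sum_{y:\,Q^\star(y)>0}\frac{A(y)B(y)}{Q^\star(y)},\qquad \ell_x=1-\langle W_x,Q\rangle,\qquad \chi_x^2=\langle W_x,W_x\rangle-1.$$
Then
$$\sum_xp_x\ell_x=1-\langle Q^\star,Q\rangle\ge0. \tag{6}$$

*Curvature.* Taylor's formula and $W_x\le Q^\star/p_x$ give
$$C=\int_0^1(1-t)\sum_y\frac{(W_x(y)-Q^\star(y))^2}{(1-t)Q^\star(y)+tW_x(y)}\,dt\ \ge\ \frac{\chi_x^2}{K(p_x)}, \tag{7}$$
where
$$\frac1{K(p)}=\int_0^1\frac{1-t}{1-t+t/p}\,dt.$$
We have $K(p)\ge2$ and $K(1/k)=\Gamma_k$. The function
$$pK(p)=\Big(\int_0^1\frac{1-t}{t+(1-t)p}\,dt\Big)^{-1}$$
is a multiple of a weighted harmonic mean of positive affine functions, so it is concave. It tends to zero as $p\to0$. Padding $P^\star$ with zeros to $k$ entries, Jensen's inequality yields
$$\sum_xp_xK(p_x)\le\Gamma_k. \tag{8}$$

*The gain from one symbol.* Let $Q_t=(1-t)Q+tW_x$ and $i(t)=I((1-t)P+t\mathbf 1_x)$. Differentiation gives $(1-t)i'(t)+i(t)=D(W_x\|Q_t)$ for $0<t<1$. Hence
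$$i(\alpha)-i(0)=(1-\alpha)\int_0^\alpha\frac{D(W_x\|Q_t)-I(P)}{(1-t)^2}\,dt. \tag{9}$$
The inequality $\log u\le u-1$ gives
$$D(W_x\|Q_t)\ge C+1-\langle W_x,Q_t\rangle=C+(1-t)\ell_x-t\chi^2_x. \tag{10}$$

Choose $\alpha=r/K(p_x)\le1/2$ and put $L=-\log(1-\alpha)$. By (7) and (10), the numerator in (9) is at least $rC(1-t/\alpha)+(1-t)\ell_x$. Let $\Xi\ge0$ be the maximal gain in the lemma. Integration gives
$$\frac{\Xi}{(1-\alpha)L}\ge rC\Big(\frac1\alpha-\frac1L\Big)+\ell_x .$$
Since $L\ge2\alpha/(2-\alpha)$, we have
$$\frac1\alpha-\frac1L\ge\frac12,\qquad \frac1{(1-\alpha)L}\le\frac1\alpha+\frac1{2(1-\alpha)}\le\frac1\alpha+1.$$
Thus $\Xi\,(K(p_x)/r+1)\ge rC/2+\ell_x$. Averaging under $P^\star$ and using (6) and (8) proves the lemma for DMCs.

*Classical–quantum channels.* The identity $D(W_x\|Q^\star)=C$ still holds [22], and so does the differentiation behind (9). It remains to verify (6), (7) and (10). For a density matrix $B$ and Hermitian $X,Y$, with $X$ supported on the support of $B$, define
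$$\langle X,Y\rangle_B=\int_0^\infty\operatorname{tr}\big[X(B+s)^{-1}Y(B+s)^{-1}\big]\,ds.$$
We use $\langle\cdot,\cdot\rangle=\langle\cdot,\cdot\rangle_{Q^\star}$. If $\Pi$ projects onto the support of $Q^\star$, then $\langle Q^\star,Y\rangle=\operatorname{tr}\Pi Y$. This proves (6) and $\langle W_x,Q^\star\rangle=1$.

Operator concavity of the logarithm gives, for $\eta>0$,
$$\log(Q_t+\eta)\le\log(Q^\star+\eta)+\int_\eta^\infty(Q^\star+s)^{-1}(Q_t-Q^\star)(Q^\star+s)^{-1}ds.$$
Taking the trace against $W_x$ and letting $\eta\downarrow0$ proves (10).

Finally, let $X=W_x-Q^\star$, so that $\chi_x^2=\langle X,X\rangle$. Taylor's formula on the support of $Q^\star$ reads
$$C=\int_0^1(1-t)\langle X,X\rangle_{Q^\star+tX}\,dt.$$
The form $\langle X,X\rangle_B$ is homogeneous of degree $-1$ in $B$. It is also nonincreasing in $B$, because inversion reverses operator order and $\operatorname{tr}XAXA\le\operatorname{tr}XA'XA'$ for $0\le A\le A'$. Since $Q^\star+tX\le(1-t+t/p_x)Q^\star$, the inequality in (7) follows, as in [12]. ∎

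### B. Proof of Theorem 1

Write $\Gamma=\Gamma_k$ and $r_m=\max\{0,1-I(P_m)/C_k\}\le1$. By (4) and Lemma 1,
$$r_{m+1}\le\Theta(r_m),\qquad\Theta(r)=r-\frac{r^2}{2(\Gamma+r)}. \tag{11}$$
For $0<r\le1$,
$$\frac1{\Theta(r)}=\frac1r+\frac1{2\Gamma+r}\ge\frac1r+\frac1{2\Gamma+1}.$$
Hence $r_m\le(2\Gamma+1)/(m+2\Gamma)$, which is the first claim.

Now take $m=k$. Since $k\log k/(k-1)$ is increasing,
$$\frac{k+2\Gamma}{k-1}\le2+\frac{2}{2\log2-1}<8.$$
The bound $1-2/\log k$ is trivial for $k\le7$. For $k\ge8$, we have $\Gamma(\log k-1)\le k$ and $2\Gamma\ge2(k-2)/\log k\ge\log k$. These imply $(2\Gamma+1)\log k\le2(k+2\Gamma)$, so $r_k\le2/\log k$. ∎

### C. Proof of Lemma 2

Fix $y$ and omit it from the notation. Write $s_j=S(1-\theta)^j$, and let $s_J$ be the last element of $\mathcal S$. Then $f''(a)=\sum_{j=0}^J\theta s_je^{-s_ja}$.

For $a\ge0$, the $j$th term is at most $\int_{s_{j+1}}^{s_j}e^{-sa}ds$. Thus $f''(0)\le S$, and $f''(a)\le1/a$ for $a>0$. It follows that $\varphi-f$ is convex, and hence that $\tilde I\le I$.

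For $j\ge1$, the $j$th term is at least $(1-\theta)\int_{s_j}^{s_{j-1}}e^{-sa}ds$. Since $s_J\le\theta$,
$$f''(a)\ge\frac{1-2\theta-e^{-Sa}}{a}\qquad(0<a\le1).$$
Let $u(a)=\int_a^\infty(t-a)e^{-St}\,dt/t$. Then $u''(a)=e^{-Sa}/a$ and $0\le u\le1/S$, and $f+u-(1-2\theta)\varphi$ is convex on $[0,1]$. It therefore suffices to show that the Jensen gaps
$$\sum_xP(x)u(W_x(y))-u\big((PW)(y)\big)$$
sum over $y$ to at most $2\theta\Delta$.

If $q=0$, the gap is at most $1/S=\theta\Delta/|\mathcal Y|$. These outputs contribute at most $\theta\Delta$.

If $q>0$, subtract from $u$ its tangent at $q$. The gap is then at most $\sum_xP(x)B(W_x(y))$, where
$$B(a)=\int_q^a(a-t)e^{-St}\,\frac{dt}{t}\ge0.$$
For $a<q$, the average of $e^{-St}$ over $[a,q]$ is at most its average over $[0,q]$, which is at most $1/(Sq)=\theta$. Hence
$$B(a)=\int_a^q\Big(1-\frac at\Big)e^{-St}dt\le\theta\,\frac{(q-a)^2}{q}.$$
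For $a>q$, the bound $e^{-St}\le1/(St)$ gives
$$B(a)\le\frac{a-q}{S}\Big(\frac1q-\frac1a\Big)=\theta\,\frac{(a-q)^2}{a}.$$
Thus $B(a)\le\theta\,\delta(a,q)$, and these outputs also contribute at most $\theta\Delta$. ∎

### D. Proof of Lemma 3

Taylor's formula for $\varphi$, the identity $\varphi''(a)=\int_0^\infty e^{-sa}ds$ and Tonelli's theorem give
$$\operatorname{Ent}(A)=\int_0^\infty\big(\mathbb Ee^{-sA}-e^{-s\mathbb EA}\big)\frac{ds}{s^2}. \tag{12}$$
Let $\kappa(t)=e^{-t}-1+t$, so that $\mathbb Ee^{-tN_\lambda}=e^{-t\lambda+\lambda\kappa(t)}$. Note also that $\operatorname{Ent}(cA)=c\operatorname{Ent}(A)$ for $c\ge0$.

(i) We have
$$g(\lambda)=\operatorname{Ent}(N_\lambda/\lambda)=\int_0^\infty e^{-s}\big(e^{\lambda\kappa(s/\lambda)}-1\big)\frac{ds}{s^2}.$$
Since $\kappa$ is convex and $\kappa(0)=0$, the exponent $\lambda\kappa(s/\lambda)$ is nonincreasing in $\lambda$. Jensen's inequality in (1) gives $g(\lambda)\le\log(1+1/\lambda)\le1/\lambda$. The last claim holds because $\mathbb E\log(1+N_\lambda)$ increases with $\lambda$.

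(ii) Put $\bar A=\mathbb EA$ and $\lambda_i=\bar A/a_i$. The weights $\pi_i=za_i/\bar A$ sum to at most one, and $z=\pi_i\lambda_i$. By convexity,
$$e^{z\sum_i\kappa(sa_i)}-1\le\sum_i\pi_i\big(e^{\lambda_i\kappa(sa_i)}-1\big).$$
Multiply by $e^{-s\bar A}/s^2$ and integrate. By (12),
$$\operatorname{Ent}(A)\le\sum_i\pi_i\operatorname{Ent}(a_iN_{\lambda_i})=z\sum_ia_ig(\lambda_i).$$

(iii) Define $V(A)=\mathbb E[A-\varphi(A)]=\bar A-\varphi(\bar A)-\operatorname{Ent}(A)$. Maximizing over $\bar A$ shows that
$$\operatorname{Ent}(A)\ge u\,\mathbb EA\quad\Longrightarrow\quad V(A)\le e^{-u}. \tag{13}$$
Equality holds when $\operatorname{Ent}(A)=u\,\mathbb EA$ and $\mathbb EA=e^{-u}$.

Let $\lambda=\alpha\lambda_1+(1-\alpha)\lambda_2$ with $\lambda_1,\lambda_2>0$ and $0<\alpha<1$, and put $c_i=\psi(\lambda_i)/\lambda_i$. Let $A'$ be the mixture of $c_1N_{\lambda_1}$ and $c_2N_{\lambda_2}$ with weights $\alpha$ and $1-\alpha$. By the equality case of (13),
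$$V(A')=\alpha\psi(\lambda_1)+(1-\alpha)\psi(\lambda_2).$$
Let $A=c_1N_{\alpha\lambda_1}+c_2N_{(1-\alpha)\lambda_2}$, with independent summands. The variables $A$ and $A'$ have the same mean. Their Laplace transforms are, respectively, the weighted geometric and arithmetic means of the same two functions. Hence (12) gives $V(A)\ge V(A')$.

The conditional mean of $A$ given the total Poisson count is proportional to that count, which has mean $\lambda$. Jensen's inequality therefore gives $\operatorname{Ent}(A)\ge g(\lambda)\mathbb EA$, and so $V(A)\le\psi(\lambda)$. This proves concavity on $(0,\infty)$. It extends to zero because $0\le\psi(\lambda)\le\lambda$. Monotonicity follows from (i). ∎

### E. Proof of Lemma 4

*The sampling distribution.* Take $P'$ from (2), so that $I(P')\ge(1-\theta)C_k$. Split each positive $P'(x)$ into $\lceil P'(x)/\beta\rceil$ nonzero atoms. This gives
$$P'=\sum_it_i\mathbf 1_{x_i},\qquad 0<t_i\le\beta,$$
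with at most $k+1/\beta=(1+\theta)k$ terms. Let $z=1-2\theta$. Each draw selects term $i$ with probability $z/(k-1)$, and otherwise the zero atom. This is possible because $z(1+\theta)k\le(1-\theta)k\le k-1$.

Let $w$ be the sum of the $k-1$ draws, and let $Z_i$ count the selections of term $i$. For all real $v_i$,
$$\mathbb Ee^{\sum_iv_iZ_i}=\Big(1+\frac z{k-1}\sum_i(e^{v_i}-1)\Big)^{k-1}\le\exp\Big(z\sum_i(e^{v_i}-1)\Big). \tag{14}$$
Put $P=zP'+2\theta\mathbf 1_{x_0}$ and $Q=PW$. Then $I(P)\ge(1-3\theta)C_k$, and
$$\mathbb EG(w)=\tilde I(P)-\sum_y\big[\mathbb Ef_y(U_y(w))-f_y(Q(y))\big]. \tag{15}$$

Fix $y$, and abbreviate $q=q_y$, $Q=Q(y)$, $U=U_y(w)$ and $W_i=W_{x_i}(y)$. With $a_i=t_i(W_i-q)$, we have $U=q+\sum_ia_iZ_i$ and $Q=q+z\sum_ia_i$. Define
$$\Delta_y=z\sum_it_i\,\delta(W_i,q),\qquad I_y=z\sum_it_i\Big(W_i\log\frac{W_i}Q-W_i+Q\Big).$$
All summands are nonnegative. Moreover, $\sum_y\Delta_y\le\Delta$ and $\sum_yI_y\le I(P)$.

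*Negative increments.* Let
$$A=q+z\sum_{a_i<0}a_i+\sum_{a_i>0}a_iN_i,$$
where the $N_i$ are independent Poisson variables of mean $z$. The constant term is nonnegative because $a_i\ge-t_iq$, and $\mathbb EA=Q$. With $\kappa$ as in Appendix D, (14) gives
$$\mathbb Ee^{-sU}\le\mathbb Ee^{-sA}\cdot\exp\Big(z\sum_{a_i<0}\kappa(sa_i)\Big).$$

Suppose $q>0$, and put $\sigma^2=z\sum_{a_i<0}a_i^2$. Then $\sigma^2\le\beta q\Delta_y$ and $\sigma^2\le\beta q^2$. For $0<s\le S_y=1/(\theta q)$ and $a_i<0$, we have $|sa_i|\le\beta/\theta\le1$, so $\kappa(sa_i)\le s^2a_i^2$. Also $s^2\sigma^2\le\beta/\theta^2\le1$. Since $\mathbb Ee^{-sA}\le1$, it follows that
$$\mathbb Ee^{-sU}\le\mathbb Ee^{-sA}+2s^2\sigma^2.$$
Sum over $s\in\mathcal S_y$ with coefficients $\theta/s$. The last term contributes $2\sigma^2f_y''(0)\le2\beta\Delta_y/\theta\le2\theta\Delta_y$. Convexity of $\varphi-f_y$ now gives
$$\mathbb Ef_y(U)-f_y(Q)\le\operatorname{Ent}(A)+2\theta\Delta_y. \tag{16}$$
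If $q=0$, there are no negative increments, and (16) holds as well.

*Positive increments.* We apply Lemma 3(ii) and distinguish two cases for each $a_i>0$.

Suppose $W_i\ge\theta^2kQ$. Since $Q\ge za_i$, Lemma 3(i) gives $g(Q/a_i)\le g(z)\le\gamma+3\theta$. Therefore
$$a_i\,g(Q/a_i)\le(\gamma+3\theta)t_iW_i\le\rho\,t_i\Big(W_i\log\frac{W_i}Q-W_i+Q\Big).$$
Suppose instead $W_i<\theta^2kQ$. Then $g(\lambda)\le1/\lambda$ gives
$$a_i\,g(Q/a_i)\le\frac{a_i^2}{Q}\le\beta\theta^2k\,t_i\frac{(W_i-q)^2}{W_i}=\theta\,t_i\,\delta(W_i,q).$$
Hence $\operatorname{Ent}(A)\le\rho I_y+\theta\Delta_y$. Combining this with (15), (16), Lemma 2 and (3), we obtain
$$\mathbb EG(w)\ge(1-2\theta-\rho)I(P)-5\theta\Delta\ge(1-\rho-45\theta)C_k.$$

*The penalty.* Since $t_i/\theta\le1$, (14) gives
$$\mathbb Ee^{(|w|-1)/\theta}\le\exp\Big(\frac{z-1}\theta+\frac{\beta}{\theta^2}\Big)\le1.$$
The expected penalty is thus at most $\Lambda\theta\le2\theta C_k$. ∎

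### F. Proof of Theorem 3

An instance of *$h$-ary label cover* consists of a regular $h$-uniform hypergraph $(\mathcal V,\mathcal E)$ on $k$ vertices, and maps $\pi_{e,v}:\Sigma\to\Sigma'$ for $v\in e\in\mathcal E$. A labeling $\sigma:\mathcal V\to\Sigma$ *strongly satisfies* an edge $e$ if the values $\pi_{e,v}(\sigma(v))$, $v\in e$, all agree. It *weakly satisfies* $e$ if they agree at some two distinct vertices. In a YES instance, some labeling strongly satisfies every edge. In a NO instance, no labeling weakly satisfies more than a fraction $\eta$ of the edges.

We use two known results, each valid for every fixed $h\ge2$ and $\eta>0$.

- Distinguishing YES from NO instances is NP-hard, with $|\Sigma'|$ constant [15], [16, Prop. 3.2].
- Under Gap-ETH, instances of size $n'$ cannot be distinguished in time $F(k)(n')^{o(k)}$ for any $F$, even when $|\Sigma'|$ is bounded in terms of $k,h,\eta$ [18]; see also [16, Sec. 3.3].

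*The channel.* Take $\eta=h^{-5}$. Order each edge, and let $j_e(v)\in\{1,\dots,h\}$ be the position of $v$ in $e$. Set $\mathcal X=\mathcal V\times\Sigma$ and $\mathcal Y=\mathcal E\times\{1,\dots,h\}^{\Sigma'}$. The row of $(v,a)$ is uniform on
$$\mathcal T_{v,a}=\{(e,\omega):\ v\in e,\ \omega(\pi_{e,v}(a))=j_e(v)\}.$$
By regularity, this set contains a fraction $1/k$ of the outputs. In a YES instance, the $k$ sets given by a satisfying labeling partition $\mathcal Y$, so $C_k=\log k$.

*NO instances.* Let $P$ have support $\mathcal R$ with $|\mathcal R|\le k$. For a uniform output $y=(e,\omega)$, put
$$A(y)=k\sum_{x:\,y\in\mathcal T_x}P(x).$$
Then $\mathbb EA=1$ and $I(P)=\log k-\operatorname{Ent}(A)$. Let $\tau=\exp(-\operatorname{Ent}(A))$. The equality case of (13) gives $\tau=V(\tau A)$. We bound this expectation conditionally on the edge.

Let $\nu_e$ count the pairs $(v,a)\in\mathcal R$ with $v\in e$. By regularity, its average over the edges is at most $h$. Call $e$ *colliding* if two such pairs with distinct vertices have the same projection $\pi_{e,v}(a)$.

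Label each vertex independently and uniformly from its labels in $\mathcal R$, or arbitrarily if it has none. A colliding edge with $\nu_e\le h^2$ is then weakly satisfied with probability at least $h^{-4}$. Together with Markov's inequality, this shows that the fraction of colliding edges is at most $\eta h^4+1/h=2/h$. On those edges we use $a-\varphi(a)\le1$.

On any other edge, $\tau A$ is a nonnegative combination of $\nu\le\nu_e$ independent Bernoulli$(1/h)$ variables, one for each distinct projection. If $\nu=0$, the edge contributes zero. Otherwise, the conditional mean of $\tau A$ given the sum of these variables is proportional to that sum. By Jensen's inequality, the hypothesis of (13) holds on this edge with
$$u=\frac{\operatorname{Ent}(\mathrm{Bin}(\nu,1/h))}{\nu/h}=\mathbb E\log\big(1+\mathrm{Bin}(\nu-1,1/h)\big)-\log\frac\nu h .$$

The Laplace transform of a binomial variable is at most that of a Poisson variable with the same mean. Since $\log(1+a)=\int_0^\infty \exp(-s)(1-\exp(-sa))\,ds/s$, replacing the last binomial by that Poisson variable cannot increase the expectation. Raising the Poisson mean by $1/h$ increases the expectation by at most $1/h$. Hence $u\ge g(\nu/h)-1/h$, and the edge contributes at most $\exp(1/h)\,\psi(\nu_e/h)$.

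Averaging over the edges and using Lemma 3(iii), we obtain
$$\tau\le\exp(1/h-\gamma)+2/h .$$
Fix $c'\in(c,\gamma)$. For a sufficiently large constant $h$, every NO instance therefore has $C_k\le\log k-c'$.

*The decision.* On a YES instance, an algorithm with ratio $1-c/\log k$ returns a set of capacity at least $\log k-c$. Computing the capacity of the returned set to constant accuracy takes polynomial time and separates the two cases. Instances with bounded $k$ are decided by enumeration. The channel has size polynomial in $n'$ and $h^{|\Sigma'|}$, so the two cited results give the two claims. ∎

### G. Proof of Corollary 1

By Theorem 2, the ratio $1-\varepsilon$ is attained in polynomial time whenever $k>k_\varepsilon$, where $k_\varepsilon=\exp((\gamma+o(1))/\varepsilon)$.

For $k\le k_\varepsilon$, put $M=\lceil2k/\varepsilon\rceil$. Enumerate the distributions with at most $k$ support points and entries in $M^{-1}\mathbb Z$, and evaluate each to accuracy $\varepsilon\Delta/32$. By (2) and (3), the best one found has ratio at least $1-\varepsilon$. The number of candidates is at most $|\mathcal X|^k(M+1)^k\le n^{\exp((\gamma+o(1))/\varepsilon)}$.

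For classical–quantum channels, use the line-search method of Theorem 1 when $k>\exp((2+\varepsilon)/\varepsilon)$, and the same enumeration otherwise. The quantum Pinsker inequality gives
$$C_k\ge\tfrac18\max_{x,x'}\|W_x-W_{x'}\|_1^2\ge2^{-\mathrm{poly}(n)},$$
which replaces (3). Entropies and one-dimensional concave maxima can be computed to $b$ bits in time polynomial in $n$ and $b$. The map $\Theta$ in (11) is nondecreasing and 1-Lipschitz, so the errors of the $k-1$ steps at most add. Precision polynomial in $n$ and $\log(1/\varepsilon)$ therefore suffices.

Finally, suppose that a scheme for DMCs runs in time $F(\varepsilon)n^{\exp(c/\varepsilon)}$ with $0<c<\gamma$. Fix $c<c_1<c_2<\gamma$. For large $k$, run the scheme with a rational $\varepsilon\in[c_1/\log k,\ c_2/\log k]$. It then has ratio at least $1-c_2/\log k$ and runs in time $F'(k)\,n^{k^{c/c_1}}=F'(k)\,n^{o(k)}$ for some function $F'$. Under Gap-ETH, this contradicts Theorem 3. ∎
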